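# LINEAR BOUNDS FOR CONTINUOUS FRAMES FROM VANISHING MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continuous weighted frames for $\mathrm{SO}(d)$ and $\mathrm{O}(d)$ on full-rank $d\times n$ matrices have minimum worst-case support $\Theta(n)$ for fixed $d\ge2$. How much topology does this fact need? The known lower bound rests on a cup-length theorem for distributional sectional category and on two characteristic-class computations for oriented Grassmannians. We replace these steps by a count of equations. A Borsuk–Ulam lemma on a product of spheres yields an input at which the first $k$ complex moments of certain frame coordinates vanish. An elementary argument shows that this requires more than $k$ atoms. One count covers both groups and both parities of $d$, with no loss in the constants. We prove the Borsuk–Ulam lemma and include the upper bounds, so the entire theorem follows from textbook facts.

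## 1 INTRODUCTION

Continuity has a price in frame averaging. A network becomes equivariant when its predictions are averaged over coordinate systems that rotate with the input (Puny et al., 2022). Input-dependent weights can keep this average continuous (Dym et al., 2024), but every coordinate system of positive weight costs a network evaluation.

Write $\mathcal{M}^{\mathrm{fr}}_{d,n}$ for the real $d\times n$ matrices of rank $d$, and let $G$ be $\mathrm{O}(d)$ or $\mathrm{SO}(d)$. A *weighted frame* is a family of finitely supported probability measures $\mu_A$ on $G$, indexed by $A\in\mathcal{M}^{\mathrm{fr}}_{d,n}$. We call it *continuous* when $A\mapsto\int\varphi\,d\mu_A$ is continuous for all continuous $\varphi\colon G\to\mathbb{C}$. We call it *equivariant* when, for all such $\varphi$,

$$\int\varphi(g)\,d\mu_{RA}(g)=\int\varphi(Rg)\,d\mu_A(g)\qquad(R\in G).\tag{1}$$

The number $\mathrm{wfr}_G(\mathcal{M}^{\mathrm{fr}}_{d,n})$ is the minimum of $\sup_A|\operatorname{supp}\mu_A|$ over continuous equivariant weighted frames. Our subject is the main theorem of *Continuous Equivariant Learning with Linearly Many Frames* (Anonymous, 2026).

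**Theorem 1** (Linear support bounds; Anonymous, 2026)**.** *For $n>d\ge2$ and $G\in\{\mathrm{O}(d),\mathrm{SO}(d)\}$,*

$$1+\left\lfloor\frac{n-d}{2}\right\rfloor\;\le\;\mathrm{wfr}_G(\mathcal{M}^{\mathrm{fr}}_{d,n})\;\le\;d(n-d)+1,$$

*and the upper bound comes from $d(n-d)+1$ explicit linear probes that do not depend on the input. If $d$ is even, then $\mathrm{wfr}_G(\mathcal{M}^{\mathrm{fr}}_{d,n})\ge n-d+1$. Moreover, $\mathrm{wfr}_{\mathrm{SO}(2)}(\mathcal{M}^{\mathrm{fr}}_{2,n})=n-1$.*

In particular, the growth is $\Theta(n)$ for fixed $d$, and at $d=3$ the bounds read $\lfloor(n-1)/2\rfloor$ and $3n-8$. The difficulty lies in the lower bounds, and our contribution is a short proof of them.

**The planar argument.** Regard a $2\times n$ matrix as a vector $z\in\mathbb{C}^n$. On the sphere $\|z\|^2=2$, its rows are orthonormal exactly when $\sum_j z_j^2=0$. The Borsuk–Ulam theorem for the circle solves any $n-1$ complex equations on this sphere, provided each transforms by a nonzero power of the rotation. We spend one equation on orthonormality and the others on the first $n-2$ Fourier coefficients of the $\mathrm{SO}(2)$ frame. A probability measure on the circle for which these coefficients vanish has at least $n-1$ atoms. In higher dimensions we do the same with one sphere for each pair of rows (Section 4).

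**Scope.** Topology enters once, in Lemma 4, through the Euler class of a sum of line bundles on a product of projective spaces. We use no result of Anonymous (2026) as an input. The upper bounds already had short proofs, and Sections 3 and 5 present known arguments for completeness.

## 2 RELATED WORK

**Earlier proofs of the lower bound.** Anonymous (2026) first expresses $\mathrm{wfr}_G$ through the analog sectional category of a Stiefel bundle (Knudsen & Weinberger, 2024) and passes to its distributional counterpart. It then invokes the rational cup-length theorem of Daundkar & García-Calcines (2026), whose proof uses symmetric products, the transfer, and tautness of Alexander–Spanier cohomology. Two computations on the oriented Grassmannian supply the nonzero products. A Pontryagin power is detected on a complex quadric, and an Euler power by a signed count of zeros. The same paper gives two other arguments. One uses the Vietoris–Begle theorem and the dimension of a space of measures, and recovers the stated bounds for $d=2,3$. The other uses Dold's theorem and has weaker constants. Our proof needs none of these steps.

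**Borsuk–Ulam theorems with constraints.** Lemma 4 is a standard argument in the style of Fadell & Husseini (1988). Sadovek & Soberón (2024) prove a related torus theorem on complex Stiefel manifolds. To avoid working on a Stiefel manifold, we extend our functions to a product of spheres and impose orthogonality by extra equations. Chan et al. (2020, Theorem 3.3) use this device for $(\mathbb{Z}/2)^k$-actions, following the constraint method of Blagojević et al. (2014). Simon (2019) imposes orthogonality in the same way.

**Moments as test functions.** Simon (2015) uses the circle case of Lemma 4 to annihilate Fourier coefficients in mass-partition problems. Adams et al. (2020) connect finitely supported measures on the circle with Borsuk–Ulam theorems through trigonometric moment curves. Lemma 3 is the annihilating-polynomial step of Prony's classical method. What we add is a choice of moments on $G$ for which these tools give exactly the bounds of Theorem 1.

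**Frame constructions.** Weights that vanish where a local frame degenerates appear in Pozdnyakov & Ceriotti (2023) and Dym et al. (2024). Proposition 2, the use of rank condensers as probes, and the planar frame in Corollary 6 are from Anonymous (2026). The Cauchy–Binet argument in Section 5 comes from the rank-condenser literature (Gabizon & Raz, 2008; Forbes & Shpilka, 2012; Forbes et al., 2014).

## 3 FROM PROBES TO WEIGHTED FRAMES

All continuity checks below use one observation.

**Extension by zero.** Suppose $h$ is a continuous function and $\psi$ is continuous and bounded on $\{h\neq0\}$. Then $h\psi$, set equal to zero where $h=0$, is continuous everywhere, because $|h\psi|\le|h|\sup|\psi|$.

A *probe* is a fixed matrix $P\in\mathbb{R}^{n\times d}$. Probes $P_1,\dots,P_L$ *cover* $\mathcal{M}^{\mathrm{fr}}_{d,n}$ if, for each full-rank $A$, some $AP_j$ is invertible.

**Proposition 2** (Frames from a cover)**.** *If $L$ probes cover $\mathcal{M}^{\mathrm{fr}}_{d,n}$, then $\mathrm{wfr}_G(\mathcal{M}^{\mathrm{fr}}_{d,n})\le L$.*

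*Proof.* Put $h_j(A)=\det(AP_j)^2$. Where $h_j(A)>0$, obtain $g_j(A)$ by applying Gram–Schmidt to the columns of $AP_j$. If $G=\mathrm{SO}(d)$, also multiply the last column by the sign of $\det(AP_j)$. Then $g_j$ is a continuous map from $\{h_j>0\}$ to $G$. For $R\in G$ we have $g_j(RA)=Rg_j(A)$ and $h_j(RA)=h_j(A)$. Hence

$$\mu_A=\frac{1}{\sum_j h_j(A)}\sum_{j:\,h_j(A)>0}h_j(A)\,\delta_{g_j(A)}$$

is equivariant and has at most $L$ atoms. It is continuous because the denominator is positive and each $h_j\cdot(\varphi\circ g_j)$ extends continuously by zero. □

## 4 WHY MUST SOME INPUT HAVE MANY FRAMES?

### 4.1 Moments and common zeros

**Lemma 3** (Moments detect small support)**.** *Let $\nu$ be a probability measure on $\mathbb{C}$ supported on at most $k$ points. If $\int w^r\,d\nu(w)=0$ for $r=1,\dots,k$, then $\nu=\delta_0$.*

*Proof.* Let $p(w)=\prod_\lambda(1-w/\lambda)$, where $\lambda$ runs over the nonzero atoms. Since $\deg p\le k$, the hypothesis gives $\int p\,d\nu=p(0)=1$. Since $p$ vanishes at every nonzero atom, $\int p\,d\nu=\nu(\{0\})$. □

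Let $S=\{z\in\mathbb{C}^N:\|z\|^2=2\}$, and let $X=S\times\dots\times S$ have $m$ factors. The torus $T=\{t\in\mathbb{C}^m:|t_1|=\dots=|t_m|=1\}$ acts on $X$ by $tz=(t_1z_1,\dots,t_mz_m)$. A function $f\colon X\to\mathbb{C}$ has *type* $\alpha\in\mathbb{Z}^m$ if

$$f(tz)=t_1^{\alpha_1}\cdots t_m^{\alpha_m}f(z)\qquad(t\in T,\ z\in X).$$

The type *involves* $t_a$ if $\alpha_a\ne0$.

**Lemma 4** (Borsuk–Ulam for a torus)**.** *Let $f_1,\dots,f_L\colon X\to\mathbb{C}$ be continuous, with nonzero types $\alpha^{(1)},\dots,\alpha^{(L)}$. If each $t_a$ is involved in at most $N-1$ entries of this list, then the functions have a common zero.*

We use three textbook facts about the Euler class $e$, with real coefficients (Milnor & Stasheff, 1974, §§9, 14; Bott & Tu, 1982, §§5, 20).

1. The Euler class is multiplicative under direct sums, and it vanishes for a bundle with a nowhere-zero section.
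2. On complex line bundles, it is additive under tensor products.
3. The cohomology ring of $(\mathbb{CP}^{N-1})^m$ is $\mathbb{R}[x_1,\dots,x_m]/(x_1^N,\dots,x_m^N)$, where $x_a=e(H_a)$ and $H_a$ is the hyperplane bundle of the $a$-th factor.

*Proof.* A continuous function of type $\alpha$ is a section of the line bundle $H_1^{\alpha_1}\otimes\dots\otimes H_m^{\alpha_m}$ over $X/T=(\mathbb{CP}^{N-1})^m$. Thus $(f_1,\dots,f_L)$ is a section of a direct sum of line bundles whose Euler class is

$$\prod_{\ell=1}^{L}\big(\alpha^{(\ell)}_1x_1+\dots+\alpha^{(\ell)}_mx_m\big).$$

This product of nonzero linear forms is a nonzero polynomial. It has degree at most $N-1$ in each variable, so it stays nonzero modulo $(x_1^N,\dots,x_m^N)$. The section therefore vanishes somewhere. □

### 4.2 Lower bounds by counting equations

Set

$$m=\lfloor d/2\rfloor,\qquad s=\begin{cases}1,&d\text{ even},\\2,&d\text{ odd},\end{cases}\qquad k=\left\lfloor\frac{n-d}{s}\right\rfloor .$$

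For either parity, the lower bound to be proved is $k+1$.

Pair the first $2m$ coordinates of $y\in\mathbb{R}^d$ into the complex numbers $y_{2a-1}+iy_{2a}$. For $t\in T$, let $R_t\in\mathrm{SO}(d)\subseteq G$ multiply the $a$-th of them by $t_a$, fixing $y_d$ when $d$ is odd. Our test functions are the complex coordinates of the first $s$ columns of $g\in G$:

$$\zeta_{aj}(g)=g_{2a-1,j}+i\,g_{2a,j}\qquad(1\le a\le m,\ 1\le j\le s).$$

They satisfy $|\zeta_{aj}|\le1$ and $\zeta_{aj}(R_tg)=t_a\zeta_{aj}(g)$.

**Theorem 5** (An input with vanishing moments)**.** *Let $n>d\ge2$. Every continuous $G$-equivariant weighted frame on $\mathcal{M}^{\mathrm{fr}}_{d,n}$ has an input $A$ with $AA^\top=I_d$ and*

$$\int\zeta_{aj}^{\,r}\,d\mu_A=0\qquad(1\le a\le m,\ 1\le j\le s,\ 1\le r\le k).\tag{2}$$

*At this input, $\mu_A$ has at least $k+1$ atoms.*

*Proof.* Take $N=2m+n-d$. For $z\in X$, write $z_a=u_a+iv_a$ with $u_a,v_a\in\mathbb{R}^N$, and let $Z$ be the $2m\times N$ matrix with rows $u_1,v_1,\dots,u_m,v_m$. Define the $d\times n$ matrix

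$$A(z)=Z\quad(d\text{ even}),\qquad A(z)=\begin{pmatrix}Z&0\\0&1\end{pmatrix}\quad(d\text{ odd}).$$

Then $A(tz)=R_tA(z)$. The function $h(z)=\det\big(A(z)A(z)^\top\big)$ is $T$-invariant, and it is nonzero exactly where $A(z)$ has full rank. Consider the following functions on $X$.

| Function | Indices | Factor under $z\mapsto tz$ | Number involving a given coordinate of $t$ |
|---|---|---|---|
| $z_a^\top z_a$ | all $a$ | $t_a^2$ | $1$ |
| $z_a^\top z_b$ | $a<b$ | $t_at_b$ | $m-1$ |
| $z_a^\top\bar z_b$ | $a<b$ | $t_at_b^{-1}$ | $m-1$ |
| $h(z)\int\zeta_{aj}^{\,r}\,d\mu_{A(z)}$ | as in (2) | $t_a^r$ | $sk$ |

The functions in the last row extend continuously by zero where $h=0$, and their factors follow from (1). The last column sums to

$$2m-1+sk\;\le\;2m-1+n-d\;=\;N-1.$$

By Lemma 4, all the functions vanish at some $z\in X$. Put $A=A(z)$.

Since $z_a^\top z_a=\|u_a\|^2-\|v_a\|^2+2i\,u_a^\top v_a$ vanishes and $\|z_a\|^2=2$, the vectors $u_a,v_a$ are orthonormal. For $a<b$, the second and third rows give $z_a^\top u_b=z_a^\top v_b=0$, so $u_a,v_a$ are orthogonal to $u_b,v_b$. Hence $AA^\top=I_d$ and $h(z)=1$. The last row now gives (2).

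Suppose $\mu_A$ has at most $k$ atoms, and let $g$ be one of them. Lemma 3, applied to the image of $\mu_A$ under each $\zeta_{aj}$, shows that $\zeta_{aj}(g)=0$ for all $a,j$. The first $s$ columns of $g$ then lie in $\{y:y_1=\dots=y_{2m}=0\}$, which has dimension $d-2m=s-1$. This is impossible because $g$ is invertible. □

Theorem 5 gives both lower bounds of Theorem 1 for both groups.

**Corollary 6** (Rotations of the plane)**.** *For $n>2$, we have $\mathrm{wfr}_{\mathrm{SO}(2)}(\mathcal{M}^{\mathrm{fr}}_{2,n})=n-1$.*

*Proof.* Theorem 5 gives the lower bound. For the upper bound, view $\mathrm{SO}(2)$ as the unit circle and the columns of $A$ as complex numbers $c_1,\dots,c_n$. Rank two forces one of $c_1,\dots,c_{n-1}$ to be nonzero. For each $j<n$ with $c_j\ne0$, place mass $|c_j|^2/\sum_{\ell<n}|c_\ell|^2$ at $c_j/|c_j|$. This weighted frame is equivariant, has at most $n-1$ atoms, and is continuous by extension by zero. □

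## 5 AN EXPLICIT FAMILY OF PROBES

For $\tau>0$, let $P(\tau)$ be the $n\times d$ matrix with entries $P(\tau)_{jr}=j^{\,r-1}\tau^{\,j}$.

**Proposition 7** (Coverage)**.** *With $D=d(n-d)$, the probes $P(1),\dots,P(D+1)$ cover $\mathcal{M}^{\mathrm{fr}}_{d,n}$.*

*Proof.* Fix $A$ of rank $d$. For $J=\{j_1<\dots<j_d\}$, let $A_J$ consist of the columns indexed by $J$. The Cauchy–Binet and Vandermonde formulas give

$$\det\big(AP(\tau)\big)=\sum_J\det(A_J)\,\Big(\prod_{p<q}(j_q-j_p)\Big)\,\tau^{\,j_1+\dots+j_d}.\tag{3}$$

Let $i_r$ be the least index such that the first $i_r$ columns of $A$ have rank $r$, and put $I=\{i_1,\dots,i_d\}$. Then $A_I$ is invertible, and every $J$ with $A_J$ invertible satisfies $j_r\ge i_r$ for all $r$. Thus $I$ alone contributes the lowest power of $\tau$, and (3) is a nonzero polynomial. Its exponents lie between $d(d+1)/2$ and $d(d+1)/2+D$, so it has at most $D$ nonzero roots. □

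If probes with orthonormal columns are wanted, replace $P(\tau)$ by an orthonormal basis of its column space. This multiplies $\det(AP(\tau))$ by a nonzero constant. These column spaces are those of the Wronskian probes of Anonymous (2026) in the monomial basis.

Propositions 2 and 7 give the upper bound $d(n-d)+1$. Together with Theorem 5 and Corollary 6, this proves Theorem 1.

## 6 DISCUSSION AND OPEN QUESTIONS

**Parity.** In odd dimension, one column of a frame can lie on the axis fixed by the torus. We must then test two columns, which doubles the number of moment equations. The even-dimensional bound can indeed fail for odd $d$: Anonymous (2026) constructs a one-atom $\mathrm{SO}(3)$ frame at $n=4$. Our argument does not narrow the gap between $\lfloor(n-1)/2\rfloor$ and $3n-8$.

**Sizes of the weights.** For $\mathrm{SO}(2)$, the vanishing moments also control the weights. At the input of Theorem 5, the functions $1,w,\dots,w^{n-2}$ on the unit circle are orthonormal in $L^2(\mu_A)$. Every atom $\lambda$ therefore satisfies

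$$(n-1)^2\,\mu_A(\{\lambda\})\;\le\;\int\Big|\sum_{r=0}^{n-2}(\bar\lambda w)^r\Big|^2\,d\mu_A(w)\;=\;n-1.$$

So every continuous $\mathrm{SO}(2)$-equivariant weighted frame has an input at which no weight exceeds $1/(n-1)$. Does a comparable bound hold for $d\ge3$?
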